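\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\smax}{\sigma_{\max}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bfseries A Short Proof of the Full Convergence\\ of Regularized Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Cristofari proved that methods based on quadratic models with a regularization term of order $r\ge3$ produce a convergent sequence of iterates, provided that the objective is pseudoconvex and attains its minimum and that the model matrices vary in a controlled way. His proof goes through the theory of variable metric quasi-Fej\'er sequences. We give a short, self-contained proof under the same hypotheses. It shows that one explicit potential, logarithmic in the distance to a reference point, never increases. No error series has to be estimated and no perturbed recursion has to be solved. Changing one term of the potential extends the theorem to $r>5/2$, and to all $r>2$ for convex objectives.

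\medskip
\noindent\textbf{Keywords.} Regularized methods. Full convergence. Pseudoconvexity. Potential function.

\section{Introduction}
This note concerns the problem
\[
\min_{x\in\R^n} f(x),
\]
with $f\colon\R^n\to\R$ continuously differentiable. At an iterate $x_k$, a \emph{regularized method} obtains a trial step by approximately minimizing
\begin{equation}\label{model}
m_k(s):=f(x_k)+g_k^Ts+\frac12 s^TQ_ks+\frac{\sigma_k}{r}\norm{s}^r,
\qquad g_k:=\nabla f(x_k),
\end{equation}
where $Q_k$ is symmetric and $\sigma_k\ge0$. The norm is Euclidean, and we write $\norm{v}_Q^2:=v^TQv$ for positive definite $Q$. A well-known example is adaptive cubic regularization~\cite{CGT}.

Cristofari~\cite[Theorem~2]{C} showed that \emph{the entire sequence $\{x_k\}$ converges} when $r\ge3$, $f$ is pseudoconvex and has a minimizer, and the matrices $Q_k$ satisfy Condition~\ref{cond} below. The level sets may be unbounded, and $\nabla f$ need not be Lipschitz continuous.

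We prove the same theorem from one observation. If $f(y)\le f(x_k)$ for all $k$, then, for a suitable constant $C$,
\[
\log\bigl(1+\norm{x_k-y}_{Q_k}^2\bigr)+C\bigl(f(x_k)-f(y)\bigr)+\Psi_k
\quad\text{is non-increasing,}
\]
where $\Psi_k\downarrow0$ accounts for the future growth of the matrices. Choosing $y$ to be a minimizer shows that the iterates are bounded. Choosing $y$ to be a limit point shows that they converge.

Section~\ref{sec:earlier} discusses earlier arguments, and Section~\ref{sec:methods} states the algorithm. The complete proof is in Section~\ref{sec:analysis}. Section~\ref{sec:ext}, which is not needed for that proof, treats powers $r<3$, and Section~\ref{sec:concl} compares our proof with the original one.

\section{Fej\'er Monotonicity and Earlier Proofs}\label{sec:earlier}
The classical way to prove convergence of the gradient method under convexity or quasiconvexity is to show that $\norm{x_k-y}^2$ increases by at most a summable amount, a property called quasi-Fej\'er monotonicity~\cite{BGIS,KM}. In that setting the increase is at most a multiple of $f(x_k)-f(x_{k+1})$. Combettes and V\~u~\cite{CV} developed the theory for variable metrics, and it is combined with sufficient decrease conditions in, e.g.,~\cite{FLP,S}.

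For regularized methods there is an additional obstacle. The residual $g_k+Q_ks_k$ does not vanish, and it enters the estimate multiplied by $\norm{x_k-y}$, which is not yet known to be bounded. The proof in~\cite{C}, the only earlier one we know, therefore arrives at a recursion
\begin{equation}\label{old}
\norm{x_{k+1}-y}_{Q_{k+1}}^2\le(1+\psi_k)\norm{x_k-y}_{Q_k}^2+\theta_k\norm{x_k-y}+\epsilon_k .
\end{equation}
It verifies that the error sequences are summable, removes the linear term by a case distinction, and proves a convergence theorem for the resulting recursion.

We measure instead the \emph{relative} increase of $1+\norm{x_k-y}_{Q_k}^2$ caused by a step. This is at most a fixed multiple of the decrease of $f$, however far $x_k$ is from $y$, so the obstacle does not arise.

Several ingredients are borrowed. The model decrease estimate, the expansion of the squared distance and the choice of reference points are as in~\cite{C}; the last two are standard~\cite{BGIS,KM}. Adding the tail of a series to obtain a monotone sequence is a classical device, see~\cite{RS}. General functions of the distance are already allowed in~\cite[Definition~3.1]{CV}, so our potential is of Fej\'er type in that broad sense. No result from these papers is invoked below.

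\section{Regularized Methods}\label{sec:methods}
Algorithm~\ref{alg} is the scheme studied in~\cite{C}. Its trial steps satisfy
\begin{equation}\label{inexact}
\norm{\nabla m_k(s_k)}\le\tau\norm{s_k}\min\{\norm{s_k},1\},
\end{equation}
where, by~\eqref{model},
\begin{equation}\label{grad}
\nabla m_k(s)=g_k+Q_ks+\sigma_k\norm{s}^{r-2}s.
\end{equation}
Its acceptance rule is arbitrary, subject to
\begin{equation}\label{accept}
x_{k+1}\ne x_k\quad\Longrightarrow\quad
f(x_k)-f(x_{k+1})\ge\eta\bigl(m_k(0)-m_k(s_k)\bigr)>0 .
\end{equation}
In particular, $\delta_k:=f(x_k)-f(x_{k+1})$ is non-negative for every $k$.

\begin{algorithm}[ht]
\caption{Regularized method}\label{alg}
\begin{algorithmic}[1]
\State fix $r\ge3$, $\tau\ge0$, $\eta>0$, $\smax\in[0,\infty)$ and $x_0\in\R^n$
\For{$k=0,1,\ldots$}
\State select $\sigma_k\in[0,\smax]$ and a symmetric $Q_k\in\R^{n\times n}$
\State find $s_k$ for which~\eqref{inexact} holds
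\State select $x_{k+1}\in\{x_k,\,x_k+s_k\}$ for which~\eqref{accept} holds
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis of Full Convergence}\label{sec:analysis}
Our two hypotheses are exactly those of~\cite[Theorem~2]{C}. The first concerns the matrices.

\begin{condition}\label{cond}
There are $a>2\tau$ and a summable sequence $\{\psi_k\}\subseteq[0,\infty)$ such that
\[
Q_k\succeq aI\quad\text{and}\quad Q_{k+1}\preceq(1+\psi_k)Q_k\qquad\forall k\ge0.
\]
\end{condition}

We set $\Psi_k:=\sum_{j\ge k}\psi_j$. Since $1+t\le e^t$, we have $Q_k\preceq e^{\Psi_0}Q_0$ for all $k$.

\subsection{Preliminary Result}
The decrease of $f$ controls both the squared step and the residual.

\begin{lemma}\label{lem}
Let Condition~\ref{cond} hold and let $f$ be bounded below. There is $C>0$ such that, at every iteration of Algorithm~\ref{alg} with $x_{k+1}\ne x_k$,
\[
\norm{s_k}_{Q_k}^2+a^{-1/2}\norm{g_k+Q_ks_k}\le C\delta_k .
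\]
\end{lemma}

\begin{proof}
Eliminating $g_k$ from~\eqref{model} by means of~\eqref{grad} gives
\[
m_k(0)-m_k(s_k)=\tfrac12\norm{s_k}_{Q_k}^2+\bigl(1-\tfrac1r\bigr)\sigma_k\norm{s_k}^r-\nabla m_k(s_k)^Ts_k .
\]
By~\eqref{inexact}, $\nabla m_k(s_k)^Ts_k\le\tau\norm{s_k}^2\le\frac\tau a\norm{s_k}_{Q_k}^2$. With $c:=\eta(\frac12-\frac\tau a)>0$, rule~\eqref{accept} thus yields
\begin{equation}\label{decrease}
a\norm{s_k}^2\le\norm{s_k}_{Q_k}^2\le\delta_k/c .
\end{equation}
Hence $\norm{s_k}\le T:=\sqrt{(f(x_0)-\inf f)/(ac)}$. From~\eqref{inexact}, \eqref{grad} and $r\ge3$ we get
\[
\norm{g_k+Q_ks_k}\le\tau\norm{s_k}^2+\smax\norm{s_k}^{r-1}\le(\tau+\smax T^{r-3})\norm{s_k}^2 .
\]
By~\eqref{decrease}, we can take $C:=\bigl(1+a^{-3/2}(\tau+\smax T^{r-3})\bigr)/c$.
\end{proof}

\subsection{Main Result}
The second hypothesis concerns the objective.

\begin{assumption}\label{ass}
The function $f$ attains its minimum and is pseudoconvex, that is,
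\begin{equation}\label{pseudo}
f(y)<f(x)\quad\Longrightarrow\quad\nabla f(x)^T(x-y)>0\qquad\forall x,y\in\R^n.
\end{equation}
\end{assumption}

Let $\F:=\{y\in\R^n: f(y)\le f(x_k)\text{ for all }k\}$.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass} and Condition~\ref{cond}, for every $y\in\F$ the sequence
\[
V_k(y):=\log\bigl(1+\norm{x_k-y}_{Q_k}^2\bigr)+C\bigl(f(x_k)-f(y)\bigr)+\Psi_k
\]
is non-increasing, where $C$ is the constant of Lemma~\ref{lem}.
\end{proposition}

\begin{proof}
Put $u:=x_k-y$ and $w:=1+\norm{u}_{Q_k}^2$, so that $w\ge1$ and $w\ge2\sqrt a\norm{u}$. If $x_{k+1}\ne x_k$, then $f(y)\le f(x_{k+1})<f(x_k)$, and $g_k^Tu>0$ by~\eqref{pseudo}. Using this and then Lemma~\ref{lem},
\begin{equation}\label{key}
\begin{aligned}
1+\norm{x_{k+1}-y}_{Q_k}^2
&=w+\norm{s_k}_{Q_k}^2+2u^T(g_k+Q_ks_k)-2g_k^Tu\\
&\le w\bigl(1+\norm{s_k}_{Q_k}^2+a^{-1/2}\norm{g_k+Q_ks_k}\bigr)\le w\,e^{C\delta_k}.
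\end{aligned}
\end{equation}
If $x_{k+1}=x_k$, the two ends of~\eqref{key} are equal. In either case, replacing $Q_k$ with $Q_{k+1}$ multiplies the left end by at most $1+\psi_k\le e^{\Psi_k-\Psi_{k+1}}$. Taking logarithms gives $V_{k+1}(y)\le V_k(y)$.
\end{proof}

\begin{theorem}[{Cristofari~\cite[Theorem~2]{C}}]\label{thm}
Under Assumption~\ref{ass} and Condition~\ref{cond}, the sequence $\{x_k\}$ of Algorithm~\ref{alg} converges.
\end{theorem}

\begin{proof}
For every $y\in\F$ and every $k$,
\begin{equation}\label{sandwich}
\log\bigl(1+a\norm{x_k-y}^2\bigr)\le V_k(y)\le V_0(y).
\end{equation}
Taking for $y$ a minimizer of $f$, we see that $\{x_k\}$ is bounded, so a subsequence converges to some $x^*$. By monotonicity and continuity, $f(x_k)\downarrow f(x^*)$, and thus $x^*\in\F$. Since $Q_k\preceq e^{\Psi_0}Q_0$, all three terms of $V_k(x^*)$ tend to $0$ along the subsequence. Being monotone, the entire sequence $V_k(x^*)$ tends to $0$. Now~\eqref{sandwich} gives $x_k\to x^*$.
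\end{proof}

\begin{remark}
The limit need not be optimal, because Algorithm~\ref{alg} may reject every step. Suppose, however, that $x_{k+1}=x_k+s_k$ for infinitely many $k$. Along those indices $s_k\to0$ by Theorem~\ref{thm}, so $g_k\to0$ by~\eqref{inexact}, \eqref{grad} and the boundedness of $Q_k$ and $\sigma_k$. Then $\nabla f(x^*)=0$, and $x^*$ is a minimizer by~\eqref{pseudo}. This recovers~\cite[Proposition~2]{C}.
\end{remark}

\section{An Extension to Smaller Powers}\label{sec:ext}
For $r<3$, the residual need not be $O(\norm{s_k}^2)$. We can compensate by keeping the term $-2g_k^Tu$ discarded in~\eqref{key} and putting a concave power of $f(x_k)-f(y)$ in the potential. Such powers are familiar from \L ojasiewicz-type arguments~\cite{AMA}, although no \L ojasiewicz inequality is assumed here. The lower bound on $g_k^Tu$ below uses a standard argument from the analysis of subgradient methods, see~\cite{K} and~\cite[Section~3.2]{N}.

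\begin{theorem}\label{thm2}
Let Algorithm~\ref{alg} be run with $2<r<3$, under Assumption~\ref{ass} and Condition~\ref{cond}. If $r>5/2$, or if $f$ is convex, then $\{x_k\}$ converges.
\end{theorem}

\begin{proof}
Let $\nu:=0$ if $f$ is convex and $\nu:=1$ otherwise. In both cases,
\[
\theta:=\frac{3-r}{r-1-\nu}\in(0,1).
\]
Fix $y\in\F$ and put $E_k:=f(x_k)-f(y)$. Consider an iteration with $x_{k+1}\ne x_k$, so that $E_k>0$ and $s_k\ne0$, and define $u$ and $w$ as in Proposition~\ref{prop}. The constants below may depend on $y$ but not on $k$. Estimate~\eqref{decrease} still holds, since its proof did not use $r\ge3$.

We first show that, for some $\kappa>0$,
\begin{equation}\label{gain}
g_k^Tu\ge B:=\kappa\norm{s_k}^\nu E_k .
\end{equation}
For convex $f$ this holds with $\kappa=1$. Otherwise, choose $L$ larger than both $E_0$ and the maximum of $\norm{\nabla f}$ on the closed unit ball centered at $y$. By~\eqref{pseudo}, $g_k\ne0$. The point $z:=y+(E_k/L)\,g_k/\norm{g_k}$ lies in that ball, so $f(z)<f(y)+E_k=f(x_k)$. Applying~\eqref{pseudo} to $z$ gives $g_k^Tu>\norm{g_k}E_k/L$. Moreover, $m_k(s_k)<m_k(0)$ implies $\norm{g_k}>\frac a2\norm{s_k}$. Hence~\eqref{gain} holds with $\kappa=a/(2L)$.

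Since $\min\{t,1\}\le t^{r-2}$ for $t\ge0$, relations~\eqref{inexact} and~\eqref{grad} give
\[
u^T(g_k+Q_ks_k)\le A:=(\tau+\smax)\norm{u}\norm{s_k}^{r-1}.
\]
We have $A-B\le A(A/B)^\theta$: the left side is non-positive if $A\le B$, and the right side is at least $A$ otherwise. By the choice of $\theta$, therefore,
\[
u^TQ_ks_k\le A-B\le(\tau+\smax)^{1+\theta}\kappa^{-\theta}\,\norm{u}^{1+\theta}\norm{s_k}^2E_k^{-\theta}.
\]
Using $(\sqrt a\norm{u})^{1+\theta}\le w$, $1\le w(E_0/E_k)^\theta$ and~\eqref{decrease}, we find $C_1>0$ such that
\[
\norm{s_k}_{Q_k}^2+2u^TQ_ks_k\le C_1w\,E_k^{-\theta}(E_k-E_{k+1})
\le C_2w\bigl(E_k^{1-\theta}-E_{k+1}^{1-\theta}\bigr).
\]
Here $C_2:=C_1/(1-\theta)$, and the last step uses the concavity of $t\mapsto t^{1-\theta}$. Consequently,
\[
1+\norm{x_{k+1}-y}_{Q_k}^2\le w\exp\bigl(C_2(E_k^{1-\theta}-E_{k+1}^{1-\theta})\bigr),
\]
which is also true when $x_{k+1}=x_k$. As in Proposition~\ref{prop}, it follows that
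\[
\log\bigl(1+\norm{x_k-y}_{Q_k}^2\bigr)+C_2E_k^{1-\theta}+\Psi_k
\]
is non-increasing. The proof of Theorem~\ref{thm} applies unchanged to this potential.
\end{proof}

\section{Conclusions}\label{sec:concl}
The full convergence of regularized methods follows from the one-step inequality~\eqref{key} and the fact that a monotone sequence has the same limit as any of its subsequences.

In~\cite{C}, the result rests on six lemmas, a proposition and an auxiliary theorem. We keep the elementary bounds on the matrices and on the model decrease (Lemmas~2 and~3 there). Three stages of that proof are no longer needed: the summability of the powers of the steps and of the model gradients (Lemmas~5 and~6), the reduction of~\eqref{old} to a quasi-Fej\'er inequality (Lemma~1), and the convergence theorem for variable metric quasi-Fej\'er sequences (Theorem~1).

The potential also handles powers $r<3$, for which the summability of $\norm{s_k}^{r-1}$ used in~\cite{C} no longer follows from that of $\norm{s_k}^2$. We do not know whether Theorem~\ref{thm2} holds for all pseudoconvex objectives when $2<r\le5/2$.

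\end{document}
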